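# Overestimation of the mapping error by the pseudo-population bootstrap in design-based spatial interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The precision of an inverse distance weighting map with smoothing parameter $\alpha$ can be estimated by resampling from the map itself. At points where the surface has a non-zero gradient, the ratio of the expected estimate to the true root mean squared error has been claimed to be at most $\sqrt{10}$ for large sample sizes $n$. For continuous populations on a square, we show when this bound can be improved, and that it is false in general. Under systematic grid sampling with fixed $\alpha>3$, the expected bootstrap mean squared error is asymptotically three times the true one, so that $\sqrt{10}$ can be replaced by $\sqrt3$. For $C^3$ surfaces the bound $\sqrt3$ extends to $\alpha>5/2$, whereas no universal constant exists for $2<\alpha\le5/2$. The main result concerns systematic grid sampling with $\alpha$ selected by leave-one-out cross-validation in $[\alpha_0,\infty]$, where $2<\alpha_0<3$. For each $0<s<1$, we construct an $s$-Hölder surface, planar outside an arbitrarily small disc, for which the ratio is $n^{\min(1-s,\,3-\alpha_0)/2+o(1)}$ at almost every point outside the disc, along one sequence of sample sizes. This exponent is the largest possible in a statement of this form.

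**Keywords** Inverse distance weighting interpolator · Leave-one-out cross-validation · Pseudo-population bootstrap · Systematic grid sampling

## 1 Introduction

Maps of soil properties, pollutants or forest attributes are of limited use unless they come with a measure of their precision. Inverse distance weighting (IDW) interpolation (Shepard 1968) involves no model for the surface. Its precision is therefore naturally assessed in a design-based approach, where the surface is fixed and only the sampled locations are random. For weights proportional to the power $-\alpha$ of the distance, design-based consistency was established by Fattorini et al. (2018) for fixed $\alpha>2$, and by Fattorini et al. (2023) for data driven values bounded away from 2. Deterministic rates of convergence go back to Farwig (1986).

To estimate the root mean squared error of the nearest neighbour (NN) interpolator, which corresponds to $\alpha=\infty$, Fattorini et al. (2022) proposed to treat the map as a pseudo-population and to resample from it with the original scheme. Fattorini et al. (2023) apply the same device to the IDW interpolator, selecting $\alpha$ anew by leave-one-out cross-validation (LOOCV) in each bootstrap sample. Their Proposition 2 states that, where the surface has a non-zero gradient, the expected estimate is eventually at most $\sqrt{10}$ times the true value. They assert the same for every fixed $\alpha>2$. NN pseudo-populations have also been studied for inference on means and totals (Franceschi et al. 2022, 2024), but for the pointwise error we know of neither an exact limit nor a counterexample.

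The aim of this paper is to establish how far the bound $\sqrt{10}$ can be improved on a square study region. Under systematic grid sampling (SGS), we find the exact inflation of the mean squared error, and the exact range of fixed $\alpha$ for which a universal bound holds over $C^3$ surfaces. Outside that range the bound also fails under tessellation stratified sampling (TSS). We then show that, under SGS, LOOCV can produce overestimation by a power of $n$ over nearly the whole map of a Hölder surface, and we determine the largest such power. The consistency results of Fattorini et al. (2023) are not affected.

Section 2 introduces the notation. Fixed and data driven smoothing parameters are considered in Sects. 3 and 4, and Sect. 5 contains final remarks. Formal statements and proofs are collected in the Appendices.

## 2 Notation and setting

Let $f$ be a bounded measurable surface on $A=[0,1]^2$. Denote by $|\cdot|$ the Euclidean norm and by $\lambda$ the Lebesgue measure. The region is partitioned into $n=m^2$ quadrats of side $h=1/m$, indexed by $G=\{0,\dots,m-1\}^2$. The sampled locations are $P_z=h(z+U_z)$, $z\in G$, with each $U_z$ uniform on $[0,1)^2$. Under TSS the $U_z$ are independent, while under SGS they all equal one vector $U$. The IDW interpolator is

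$$T_\alpha f(x)=\sum_{z\in G}w_z(x,\alpha)f(P_z),\qquad w_z(x,\alpha)=\frac{|P_z-x|^{-\alpha}}{\sum_{z'}|P_{z'}-x|^{-\alpha}},\tag{1}$$

extended by continuity to $x=P_z$ and to $\alpha=\infty$.

The parameter $\hat\alpha$ is either fixed or data driven. Under LOOCV it is any measurable minimizer over $[\alpha_0,\infty]$, with $\alpha_0>2$, of the sum of squared leave-one-out residuals. A bootstrap sample $(P^*_z)$ is an independent copy of $(P_z)$, and an asterisk marks the quantities computed from it. In particular, $\hat\alpha^*$ is obtained by applying the selection rule to the values $T_{\hat\alpha}f(P_z^*)$. The true and bootstrap errors at $p$ are

$$e=T_{\hat\alpha}f(p)-f(p),\qquad e^*=T^*_{\hat\alpha^*}T_{\hat\alpha}f(p)-T_{\hat\alpha}f(p).$$

As in Fattorini et al. (2023, Appendix B), we use the decomposition

$$e^*=(T^*_{\hat\alpha^*}f-f)(p)+T^*_{\hat\alpha^*}(T_{\hat\alpha}f-f)(p)-e.\tag{2}$$

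The bootstrap estimator $\widehat V^*_M(p)$ is the root mean square of the values of $e^*$ in $M$ bootstrap samples, and interest is in

$$\rho_n(p)=\frac{E\{\widehat V^*_M(p)\}}{E(e^2)^{1/2}}.$$

For every $M\ge1$,

$$E\{\widehat V^*_M(p)^2\}=E(e^{*2}),\qquad E|e^*|\le E\{\widehat V^*_M(p)\}\le E(e^{*2})^{1/2},\tag{3}$$

so that the bounds below hold uniformly in $M$.

A point $p$ is called *regular* if it is interior to $A$ and $f$ is differentiable at $p$ with $\nabla f(p)\ne0$. Both schemes place a location within $\sqrt2h$ of every point. Hence the assumptions of Fattorini et al. (2023, Proposition 2) hold at regular points, where their claim reads $\rho_n(p)\le\sqrt{10}$ for $n$ and $M$ large enough.

## 3 The bootstrap estimator under a fixed smoothing parameter

Under SGS the three terms of (2) are governed by three relative positions: those of the two grids with respect to $p$, and that of one grid with respect to the other. These are pairwise independent. As a consequence, Proposition 1 shows that at a regular point, for fixed $3<\alpha\le\infty$,

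$$E(e^{*2})=3\operatorname{Var}(e)+\{E(e)\}^2+o\{E(e^2)\}.\tag{4}$$

Relation (4) implies $\limsup_n\rho_n(p)\le\sqrt3$. For $\alpha>3$ the bias is negligible, so that $E(e^{*2})/E(e^2)\to3$ whatever the surface and the value of $\alpha$.

For $2<\alpha\le3$, distant locations produce a bias of order $h^{\alpha-2}$, proportional to

$$\mathcal L_\alpha f(x)=\int_A\frac{f(y)-f(x)}{|y-x|^\alpha}\,dy,$$

where a principal value is taken if $\alpha=3$. Relation (4) remains valid for $f\in C^3(A)$ and $\alpha>5/2$.

However, the bootstrap interpolates twice, and this generates a further term of order $h^{2(\alpha-2)}$. In Proposition 2 it is proven that, for $2<\alpha\le5/2$ and $f\in C^3(A)$, under SGS or TSS,

$$\rho_n(p)\ge c_\alpha\frac{|\mathcal L_\alpha^2f(p)|}{|\nabla f(p)|}\,n^{5/2-\alpha}-C_\alpha\tag{5}$$

for large $n$ at every regular point where $\mathcal L_\alpha f(p)=0$. For an open dense set of $C^3$ surfaces, there is an arc of such points with $\mathcal L^2_\alpha f\neq0$. The ratio diverges along this arc when $\alpha<5/2$. At $\alpha=5/2$ it exceeds any given constant for a suitable surface. Thus, under SGS and for fixed $\alpha>2$, a universal bound over $C^3$ surfaces exists if and only if $\alpha>5/2$. The step that fails in the earlier argument is the replacement of $f$ by a linear function.

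## 4 The bootstrap estimator under a data driven smoothing parameter

Consider SGS. If $f\in C^2(A)$ and its normal derivative is not identically zero on the border, Proposition 3 shows that LOOCV eventually selects the NN interpolator, in both the original and the bootstrap samples. This agrees with Table 1 of Fattorini et al. (2023), where NN is selected in 100% of the runs under SGS. For such surfaces the factor three also applies to the data driven interpolator.

For rougher surfaces, $\hat\alpha^*$ need not be close to $\hat\alpha$, as the earlier argument assumes. Let $2<\alpha_0<3$ and $0<s<1$. Proposition 4, our main result, provides an $s$-Hölder surface, planar outside a prescribed disc, and sample sizes $n_k\to\infty$ such that

$$\rho_{n_k}(p)=n_k^{\min(1-s,\;3-\alpha_0)/2+o(1)}\tag{6}$$

at almost every point outside the disc. It also shows that no $s$-Hölder surface attains a larger exponent, along a common sequence of sample sizes, on a set of regular points of positive area.

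The sensitivity of systematic sampling to periodic populations is classical (Cochran 1977, Chap. 8). Here, however, the periodic component affects the error at $p$ mainly through the selection of $\alpha$. Inside the disc, three small waves are balanced so that LOOCV selects a large finite value for every sample. Resampling from the map damps the waves unequally. With probability bounded away from zero, this upsets the balance and $\hat\alpha^*$ falls below 3. The bootstrap maps then carry a long-range bias that the original map does not have.

Such divergence is excluded when $\alpha_0>3$. By Proposition 1, $\limsup_n\rho_n(p)$ is then bounded at regular points by a constant depending only on $\alpha_0$, whatever the selection rule.

## 5 Conclusions

Two practical indications emerge for SGS on a square. With fixed $\alpha>3$, dividing the bootstrap mean squared error by three gives an estimator whose relative bias vanishes at regular points. With a data driven parameter, the restriction $\alpha_0>2$ suffices for consistency but not for a reliable bootstrap, while $\alpha_0>3$ keeps the overestimation bounded.

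Some questions remain open. The factor three is exact on the squared scale, but the best constant for $\rho_n$ over fixed $3<\alpha\le\infty$ is only located between $\sqrt{8/3}$ and $\sqrt3$. Moreover, we have not treated LOOCV under TSS, its worst case over a discrete set of values or with $\alpha_0=3$, or finite populations.

## Appendix A

Throughout, $\beta=\alpha-2$, and the subscript $\alpha$ is dropped when no confusion arises. The positive constants $c,C$ may change from line to line but do not depend on $m$, $M$ or the samples. All $O$ and $o$ terms are uniform over the samples. The orders in the first lemma are classical (Farwig 1986).

**Lemma 1** *Let $b,s>0$. Under SGS or TSS, uniformly in $\alpha\ge2+b$, $x\in A$ and $r>0$,*

$$\sum_{|P_z-x|>r}w_z(x,\alpha)\le C(h/r)^b,\qquad \sum_z w_z(x,\alpha)|P_z-x|^s\le Ch^{\min(s,b)},$$

*with an additional factor $\log m$ in the second bound if $s=b$. The constants are locally uniform in $b$, for $b\ne s$ in the second bound. Under SGS the same bounds hold for the leave-one-out weights.*

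*Proof* One of the locations in use lies within $\sqrt2h$ of $x$. Hence $w_z\le(\sqrt2h/|P_z-x|)^{2+b}$ when $|P_z-x|\ge2h$. A disc of radius $r\ge h$ contains $O(r^2/h^2)$ locations, so summing over dyadic annuli gives the first bound, which is trivial for $r<2h$. Integrating $\min\{1,C(h/r)^b\}$ against $sr^{s-1}dr$ on $(0,\sqrt2)$ gives the second. □

For $2<\alpha\le3$, put $\sigma(x)=\{\sum_z(|P_z-x|/h)^{-\alpha}\}^{-1}$. Then $w_z(x,\alpha)=h^\alpha\sigma(x)|P_z-x|^{-\alpha}$ and $\sigma\le2^{3/2}$. Moreover, $\sigma(x)\ge c$ when no location lies within $h/2$ of $x$, an event of probability at least $1-\pi/4$.

**Lemma 2** *Consider SGS or TSS. If $f\in C^1(A)$, then uniformly on $A$ and locally uniformly in $\alpha\in(2,3)$,*

$$Tf-f=h^\beta\sigma\,\mathcal Lf+O(h).\tag{A1}$$

*Let $2<\alpha\le3$, $f\in C^3(A)$ and let $p$ be interior. Let $\chi$ be a fixed smooth radial cut-off function, equal to 1 near 0 and rescaled to have small support. In a neighbourhood of $p$,*

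$$Tf(x)-f(x)=h\langle\nabla f(x),N(x)\rangle+h^\beta\sigma(x)\mathcal Lf(x)+O(h^{1+\beta}\log m),\tag{A2}$$

*where $N(x)=h^{-1}\sum_zw_z(x,\alpha)(P_z-x)\chi(P_z-x)$ is bounded by a constant depending only on $\alpha$. Moreover, $\mathcal L$ maps $C^3(A)$ continuously into the $C^1$ functions on that neighbourhood.*

*Proof* Let $j\in\{1,2\}$, and let $q$ satisfy $q(x)=0$ and $|\nabla q(y)|\le K|y-x|^{j-1}$. Compare $Tq(x)$ with

$$h^\beta\sigma(x)\int_{A\cap\{|y-x|>h\}}q(y)|y-x|^{-\alpha}dy.$$

The quadrats within $2h$ of $x$ contribute $O(Kh^j)$ to both. On the other quadrats the integrand has gradient $O(K|y-x|^{j-1-\alpha})$. Their total contribution to the difference is therefore at most

$$CKh^{1+\beta}\int_{2h<|y|<2}|y|^{j-1-\alpha}dy.$$

Hence the difference is $O(Kh)$ for $j=1$ and $O(Kh^{1+\beta}\log m)$ for $j=2$. Restoring the disc $|y-x|\le h$ to the integral costs $O(Kh^j)$ if $\alpha<2+j$.

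Taking $j=1$ and $q=f-f(x)$ gives (A1). Taking $j=1$ and the components of $(y-x)\chi(y-x)$, whose integrals vanish by symmetry, bounds $N$. Taking $j=2$ and $q(y)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\chi(y-x)$ gives (A2). The last assertion follows by differentiating under the integrals in

$$\mathcal Lf(x)=\int\frac{f(x+y)-f(x)-\langle\nabla f(x),y\rangle}{|y|^\alpha}\chi(y)\,dy+\int_A\frac{f(y)-f(x)}{|y-x|^\alpha}\{1-\chi(y-x)\}\,dy.\qquad\square$$

For $y\in\mathbb R^G$, let $\bar y$ be its mean, let $\|y\|^2=n^{-1}\sum_z y_z^2$, and put

$$(R_\alpha y)_z=\frac1{S_z}\sum_{z'\ne z}\frac{y_z-y_{z'}}{|z-z'|^{\alpha}},\qquad S_z=\sum_{z'\ne z}|z-z'|^{-\alpha},$$

with sums over $G$. Under SGS, LOOCV minimizes $\|R_\alpha y\|$, where $y$ is the vector of sampled values.

**Lemma 3** *Uniformly in $\alpha_0\le\alpha\le4$, it holds that $\|R_\alpha y\|\ge ch^\beta\|y-\bar y\|$.*

*Proof* By symmetry,

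$$\sum_zS_z(R_\alpha y)_z(y_z-\bar y)=\frac12\sum_{z\ne z'}\frac{(y_z-y_{z'})^2}{|z-z'|^\alpha}\ge(\sqrt2m)^{-\alpha}m^4\|y-\bar y\|^2.$$

Since $S_z\le C$, the left side is at most $Cm^2\|R_\alpha y\|\,\|y-\bar y\|$. □

## Appendix B

**Proposition 1** *Consider SGS and a regular point $p$.*

*(i) If $\hat\alpha\ge\alpha_0>3$, then $E(e^2)$ is of exact order $h^2$, whatever the selection rule. If also $\hat\alpha^*\ge\alpha_0$, then $\limsup_n\rho_n(p)$ is bounded by a constant depending only on $\alpha_0$.*

*(ii) For fixed $3<\alpha\le\infty$, relation (4) holds and $E(e^{*2})/E(e^2)\to3$.*

*(iii) For fixed $2<\alpha\le3$ and $f\in C^3(A)$, relation (4) holds if $\alpha>5/2$ or $\mathcal L_\alpha f(p)\neq0$.*

*Proof* Put $a=\nabla f(p)$ and, modulo $\mathbb Z^2$, put $u_x=U-x/h$, $u=u_p$ and $v=U^*-p/h$. At every bootstrap location $x=P_z^*$ we have $u_x=u-v$. The variables $u$, $v$ and $u-v$ are uniform on the torus and pairwise independent. Hence, for any bounded periodic function $\xi$,

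$$E\{\xi(v)+\xi(u-v)-\xi(u)\}^2=3\operatorname{Var}\xi(u)+\{E\xi(u)\}^2.\tag{B1}$$

Define the weights of the infinite grid by

$$\omega_\alpha(y)=\sigma_0(y)|y|^{-\alpha},\qquad\sigma_0(y)=\Big(\sum_{z\in\mathbb Z^2}|y+z|^{-\alpha}\Big)^{-1}.$$

*(i) and (ii).* Write $f=\ell+q$, where $\ell$ is the tangent plane at $p$, and fix $1<s<\alpha_0-2$. For every $\delta>0$ we have $|q(y)|\le\delta|y-p|+C_\delta|y-p|^s$. By Lemma 1,

$$|Tq(x)|\le\delta(|x-p|+Ch)+C'_\delta(|x-p|^s+h^s).$$

A second application of Lemma 1 shows that $q$ contributes $o(h)$ to both $e$ and $e^*$.

Let $\xi_\alpha(u)=\sum_{z\in\mathbb Z^2}\omega_\alpha(u+z)\langle a,u+z\rangle$. This function is odd, periodic and bounded by $C|a|$ for $\alpha\ge\alpha_0$. The terms with $|z|>cm$ have total weight and first moment $o(1)$. Therefore $T\ell(x)-\ell(x)-h\xi_\alpha(u_x)$ is $o(h)$ near $p$ and $O(h)$ on $A$, uniformly in $\alpha\ge\alpha_0$. From (2) and Lemma 1,

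$$e/h=\xi_{\hat\alpha}(u)+o(1),\qquad e^*/h=\xi_{\hat\alpha^*}(v)+\xi_{\hat\alpha}(u-v)-\xi_{\hat\alpha}(u)+o(1).\tag{B2}$$

For $|u|\le1/4$ and $z\ne0$ we have $\omega_\alpha(u+z)\le(|u|/|u+z|)^{\alpha_0}$. Thus $\xi_\alpha(u)=\langle a,u\rangle+O(|a||u|^{\alpha_0})$ uniformly in $\alpha\geq\alpha_0$, and $E\xi_{\hat\alpha}(u)^2\ge c|a|^2$. The constants depend only on $\alpha_0$, which proves (i). For fixed $\alpha$ we have $E\xi_\alpha(u)=0$, and (B1) gives (ii).

*(iii).* On compact subsets of the interior of $A$, we have $1/\sigma_0(u_x)-1/\sigma(x)=O(h^\beta)$. Near $p$, therefore, $\sigma(x)$ and $N(x)$ equal $\sigma_0(u_x)$ and $N_0(u_x)$ up to a factor $1+O(h^\beta)$, where

$$N_0(u)=\sum_{z\in\mathbb Z^2}\omega_\alpha(u+z)(u+z)\chi\{h(u+z)\}.$$

The function $y|y|^{-\alpha}\chi(hy)$ is odd and has derivative $O(|y|^{-\alpha})$. Pairing $z$ with $-z$ then gives $N_0(u)=u+O(|u|^{1+\alpha})$ on $[-1/2,1/2]^2$, uniformly in small $h$. Set

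$$\xi(u)=h\langle a,N_0(u)\rangle+h^\beta\sigma_0(u)\mathcal Lf(p).$$

The first term is odd and the second is even, so that

$$E\xi(u)^2\ge c\{h^2|a|^2+h^{2\beta}\mathcal Lf(p)^2\}.\tag{B3}$$

By (A2) near $p$ and by Lemma 1 elsewhere,

$$|Tf(x)-f(x)-\xi(u_x)|\le C(h^{2\beta}+h^\beta|x-p|)\log m,\qquad x\in A.$$

By (2) and Lemma 1, $e=\xi(u)$ and $e^*=\xi(v)+\xi(u-v)-\xi(u)$, up to errors $O(h^{2\beta}\log^2m)$. By (B3), these errors are negligible if $\beta>1/2$ or $\mathcal Lf(p)\ne0$. Then (B1) yields (4). □

**Remark** Let $\alpha=\infty$ and $a=(1,0)$, and represent $u$ in $[-1/2,1/2]^2$. The leading term of $e^*/h$ in (B2) takes values in $\{-1,0,1\}$ and, given $u$, is non-zero with probability $|u_1|$. Hence $\lim_n\lim_M\rho_n(p)=\sqrt{12}\,E|u_1|^{1/2}=\sqrt{8/3}$.

## Appendix C

**Proposition 2** *Fix $2<\alpha\le5/2$ and consider SGS or TSS.*

*(i) There are $c_\alpha,C_\alpha>0$, depending only on $\alpha$, such that (5) holds for all large $n$ whenever $f\in C^3(A)$, $p$ is regular and $\mathcal Lf(p)=0$.*

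*(ii) For each interior $p$, the quotient $|\mathcal L^2f(p)|/|\nabla f(p)|$ is unbounded over such surfaces.*

*(iii) Each surface in an open dense subset of $C^3(A)$ has an arc of regular points on which $\mathcal Lf=0$ and $\mathcal L^2f\ne0$.*

*Proof (i).* Put $a=\nabla f(p)$ and $g=\mathcal Lf$. Then $g$ is continuous on $A$ and $|g(y)|\le C|y-p|$. Let $K$ denote constants depending only on $\alpha$, and let $m$ be large. By (A2), both $|e|$ and $|T^*f(p)-f(p)|$ are at most $K|a|h$. The function $Tf-f-h^\beta\sigma g$ is $O(h)$ on $A$ by (A1), and is bounded by $K|a|h$ near $p$ by (A2). Hence (2) and Lemma 1 give

$$|e^*|\ge h^{2\beta}|X|-K|a|h,\tag{C1}$$

where

$$X=h^{-\beta}T^*(\sigma g)(p)=h^2\sum_z\sigma^*(p)\,\sigma(P_z^*)\frac{g(P_z^*)}{|P_z^*-p|^\alpha}.$$

Fix a small $\delta>0$. The quadrats within $2h$ of $p$ contribute $O(h^{1-\beta})$ to $X$, and the others within $\delta$ of $p$ contribute $O(\delta^{1-\beta})$. Those within $\delta$ of the border contribute $O(\delta)$. Uniformly over the remaining quadrats,

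$$E\{\sigma^*(p)\sigma(P^*_z)\}=\bar\sigma\,E\sigma^*(p)+o(1).\tag{C2}$$

Here $\bar\sigma>0$ is the mean of $\sigma$ at a uniform point of a quadrat when the scheme is continued over the whole plane, and it does not depend on $h$.

To verify (C2), note that continuing the original sample changes $\sigma(P_z^*)$ by $o(1)$. Under SGS the resulting variable is $\sigma_0(U-U^*)$, which is independent of $U^*$. Under TSS, deleting $P^*_z$ changes $\sigma^*(p)$ by $o(1)$ and makes the two factors independent.

Letting $m\to\infty$ and then $\delta\to0$, we obtain $EX=\bar\sigma\,E\sigma^*(p)\,\mathcal L^2f(p)+o(1)$. Moreover, $E\sigma^*(p)$ is bounded below by a positive constant depending only on $\alpha$. Since $h^{2\beta-1}=n^{5/2-\alpha}$, inequality (5) follows from (3) and (C1).

*(ii).* Let $\psi(y)=\exp(-|y|^2)$ and $\psi_r(y)=\psi\{r(y-p)\}$. Let $\mathcal L_0$ be the operator $\mathcal L$ with $\mathbb R^2$ in place of $A$. Its Fourier multiplier is $-c|\theta|^\beta$, so that $\mathcal L_0\psi(0)<0<\mathcal L_0^2\psi(0)$.

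The function $r^{-\beta}\mathcal L\psi_r(p+x/r)$ is the integral defining $\mathcal L_0\psi(x)$, restricted to $r(A-p)$. As $r\to\infty$, these functions are uniformly bounded, uniformly Lipschitz on the unit disc, and converge pointwise to $\mathcal L_0\psi$. By dominated convergence,

$$r^{-\beta}\mathcal L\psi_r(p)\to\mathcal L_0\psi(0),\qquad r^{-2\beta}\mathcal L^2\psi_r(p)\to\mathcal L_0^2\psi(0).$$

Thus $\mathcal L^2\psi_r(p)/\mathcal L\psi_r(p)$ is not constant in $r$. A combination $\psi^\circ$ of two of the $\psi_r$ therefore satisfies $\mathcal L\psi^\circ(p)=0$, $\nabla\psi^\circ(p)=0$ and $\mathcal L^2\psi^\circ(p)\ne0$.

Subtracting a multiple of $\psi_1$ from the function $x_1$ gives an element of $\mathcal H_p=\{f\in C^3(A):\mathcal Lf(p)=0\}$ with gradient $(1,0)$ at $p$. Adding large multiples of $\psi^\circ$ to it proves (ii).

*(iii).* We have just seen that the functionals $\partial_1f(p)$ and $\mathcal L^2f(p)$ do not vanish identically on $\mathcal H_p$. Neither does $\partial_1\mathcal Lf(p)$. Indeed, on functions supported away from $p$ its kernel is $\alpha(y_1-p_1)|y-p|^{-\alpha-2}$, which is not proportional to $|y-p|^{-\alpha}$. Hence the three functionals are simultaneously non-zero on a dense subset of $\mathcal H_p$.

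By antisymmetry $\int_A\mathcal Lf=0$, so every $f\in C^3(A)$ belongs to $\mathcal H_p$ for some interior $p$. The surfaces having an interior zero of $\mathcal Lf$ at which the three functionals are non-zero are therefore dense. They form an open set by the last assertion of Lemma 2, because a simple zero persists under small $C^1$ perturbations. The implicit function theorem provides the arc. □

## Appendix D

From now on, $t=2^{1-\alpha/2}\in[0,1)$, so that $t=0$ corresponds to $\alpha=\infty$.

**Proposition 3** *Consider SGS and LOOCV over $[\alpha_0,\infty]$, with $\alpha_0>2$. Let $f\in C^2(A)$ have an outward normal derivative $\partial_\nu f$ that is not identically zero on the sides of $A$. Then, for all large $n$, $\hat\alpha=\hat\alpha^*=\infty$ almost surely.*

*Proof* Let $\Pi$ map each point of $\mathbb Z^2$ to the nearest point of $G$. Consider the vectors $y_z=f(P_{\Pi(z+k)})$, with $k\in\{-1,0,1\}^2$. The original data correspond to $k=0$. If $\hat\alpha=\infty$, the bootstrap data almost surely correspond to the integer vector $k$ nearest to $U^*-U$. It is thus enough to show that $\infty$ is the only minimizer of $\|R_\alpha y\|$ for each of these vectors.

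Along each side of $G$, the two outermost rows of $y$ either are duplicated by $\Pi$ ($i=1$) or are not ($i=0$). Call *critical* the row at distance $i$ from that side, and put

$$\Lambda_i(\alpha)=\sum_{z_1\ge1}z_1|z|^{-\alpha}\Big/\sum_{z_1\ge-i,\ z\ne0}|z|^{-\alpha},\qquad\Lambda_i(\infty)=\frac1{3+i},$$

with sums over $\mathbb Z^2$. By Taylor's formula, $(R_\infty y)_z=h\Lambda_i(\infty)\partial_\nu f+O(h^2)$ on critical rows, and $(R_\infty y)_z=O(h^2)$ elsewhere. The only exceptions are a bounded number of entries near the corners, which are $O(h)$. Hence $\|R_\infty y\|=O(h^{3/2})$. Since $f$ is not constant, Lemma 3 gives $\|R_\alpha y\|\ge ch^{5/4}$ for $\alpha\le13/4$, and these values are excluded.

Let $13/4\le\alpha<\infty$. With $\zeta=\sum_{j\ge1}j^{-\alpha}$ and $H=\sum_{z_1\ge1}|z|^{-\alpha}\ge\zeta+t$,

$$\Lambda_i(\alpha)\ge\frac H{(1+i)H+2\zeta}\ge\Lambda_i(\infty)+ct.$$

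Put $\Delta=R_\alpha y-R_\infty y$. In $\Delta_z$, the coefficient of $y_z-y_{z'}$ is $O(t|z-z'|^{-13/4})$, and it depends on $z'$ only through $|z-z'|$. Let $j-1$ be the distance of $z$ from the sides of $G$. The linear Taylor terms cancel over $|z'-z|\le j-2$, whence

$$|\Delta_z|\le Ct(h^2j^{3/4}+hj^{-1/4})\le Cthj^{-1/4}.$$

On a critical row, let $j-1$ be instead the distance from the nearest corner. Only the tangential linear terms cancel, and the same expansion gives

$$\Delta_z=h\{\Lambda_i(\alpha)-\Lambda_i(\infty)\}\partial_\nu f+O(thj^{-1/4}).$$

Consequently, uniformly in $\alpha$,

$$n(\|R_\alpha y\|^2-\|R_\infty y\|^2)\ge2\sum_z\Delta_z(R_\infty y)_z\ge cth\int_{\partial A}(\partial_\nu f)^2-Cth^{5/4},$$

which is positive for large $m$. □

## Appendix E

**Proposition 4** *Consider SGS and LOOCV over $[\alpha_0,\infty]$, with $2<\alpha_0<3$. Let $0<s<1$ and $\gamma=\max(s,\alpha_0-2)$.*

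*(i) For every closed disc $D$ interior to $A$, there exist a positive $s$-Hölder surface $f$, equal to $\ell(x)=1+x_1$ outside $D$, and sample sizes $n_k\to\infty$ such that, for almost every $p\in A\setminus D$,*

$$\lim_k\frac{\log\rho_{n_k}(p)}{\log n_k}=\frac{1-\gamma}2.$$

*(ii) For every $s$-Hölder surface and every sequence $n_k\to\infty$, at almost every regular point,*

$$\liminf_k\frac{\log\rho_{n_k}(p)}{\log n_k}\le\frac{1-\gamma}2.$$

*Proof* Step 1 is common to the two parts. Steps 2 to 5 prove (i), and Step 6 proves (ii).

*Step 1: a priori bounds.* Let $f$ be $s$-Hölder and not constant, and let $0<b<\gamma$. We claim that, for large $m$ and all samples,

$$\min(\hat\alpha,\hat\alpha^*)\ge2+b.\tag{E1}$$

This is trivial if $\gamma=\alpha_0-2$. Otherwise take $b<b'<s$. Since $\|R_\infty y\|=O(h^s)$, Lemma 3 forces $\hat\alpha\ge2+b'$. By Lemma 1, $\sup|T_{\hat\alpha}f-f|=O(h^{b'})$. The bootstrap data $y^*$ then satisfy $\|R_\infty y^*\|=O(h^{b'})$ and $\|y^*-\bar y^*\|\ge c$, and Lemma 3 gives (E1).

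At a regular point, $|f(x)-f(p)|\le K|x-p|$ on $A$ for some $K$. By (E1) and Lemma 1, $|T_{\hat\alpha}f(x)-f(p)|\le K|x-p|+CKh^b$. Applying Lemma 1 again,

$$|e^*|\le CKh^b.\tag{E2}$$

*Step 2: three waves.* On the infinite grid, taking leave-one-out residuals multiplies a wave of frequency $\theta$ by $1-\Psi(\theta)$, where

$$\Psi(\theta)=\sum_{z\ne0}|z|^{-\alpha}\cos\langle\theta,z\rangle\Big/\sum_{z\ne0}|z|^{-\alpha}.$$

Let $\mu_j=1-\Psi(\theta_j)$, with

$$\theta_1=(\pi/2,\pi/2),\qquad\theta_2=(2\pi/5,4\pi/5),\qquad\theta_3=(\pi,\pi/2).$$

Functions of $\alpha$ are also regarded as functions of $t$.

We use a standard device for lattice sums. If a sublattice of index $N$ is a rotated copy of $\sqrt N\mathbb Z^2$, the sum of $\Psi$ over the $N$ frequencies whose characters are trivial on it equals $N^{1-\alpha/2}$. Moreover, $\Psi$ is invariant under quarter turns. For the lattice generated by $(1,2)$ and $(-2,1)$, we have $N=5$, and the frequencies are 0 and the four quarter turns of $\theta_2$. Passing from $2\mathbb Z^2$, with $N=4$, to the lattice generated by $(2,2)$ and $(-2,2)$, with $N=8$, adds the four quarter turns of $\theta_1$. Thus, with $\kappa=\log_25\in(2,3)$,

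$$\mu_1=1+\frac{t^2(1-t)}4,\qquad\mu_2=\frac{5-t^\kappa}4,\qquad\mu_3=\frac32-\frac t4+O(t^2),\tag{E3}$$

where the expansion of $\mu_3$ as $t\to0$ comes from the terms with $|z|\le\sqrt2$.

Put $q=t^2(1-t)$, $Q=t^\kappa(10-t^\kappa)$ and $\phi=q(8+q)/Q$. For $B>0$, the function $F_B=\mu_1^2+B\mu_2^2$ satisfies

$$16\{F_B(t)-F_B(0)\}=Q(t)\{\phi(t)-B\}.$$

On $(0,1)$ we have $Q'>0$. The function $\phi$ is positive and decreasing, because $q'\le1/3$ and

$$(\log\phi)'=\frac{2-\kappa}t-\frac1{1-t}+\frac{q'}{8+q}+\frac{\kappa t^{\kappa-1}}{10-t^\kappa}\le-1+\frac1{24}+\frac13<0.$$

Let $t_\gamma=2^{-\gamma/2}$, which corresponds to $\alpha=2+\gamma$. If $B<\phi(t_\gamma)$, the only minimizer of $F_B$ on $[0,t_\gamma]$ is $t=0$. If $B>\phi(t_\gamma)$, then on this interval

$$F_B(t)-F_B(t_\gamma)\ge\tfrac1{16}\{B-\phi(t_\gamma)\}\{Q(t_\gamma)-Q(t)\}\ge c(t_\gamma-t).\tag{E4}$$

*Step 3: choice of the amplitudes.* Let $B_1=1$, $B_2=0.9\,\phi(t_\gamma)$ and $0<B_3\le1$. Interpolating with parameter $\alpha'$ and reading the map on a grid shifted by $-d$ multiplies the $j$th wave by

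$$W_j(\alpha',d)=\sum_{z\in\mathbb Z^2}\omega_{\alpha'}(z+d)\exp(\mathrm i\langle\theta_j,z+d\rangle).$$

Define

$$F=\sum_jB_j\mu_j^2,\qquad F^*_{\alpha',d}=\sum_jB_j|W_j(\alpha',d)|^2\mu_j^2.$$

At $d_0=(1/2,0)$, the weights concentrate equally on $(\pm1/2,0)$ as $\alpha'\to\infty$. The three values $|W_j|^2$ then tend to $1/2$, $\cos^2(\pi/5)$ and $0$. So $F^*_{\alpha',d_0}$ tends to $F_{B^*}/2$, where

$$B^*=1.8\cos^2(\pi/5)\,\phi(t_\gamma)>1.17\,\phi(t_\gamma).$$

Since $|\mu_j^2(t)-\mu_j^2(t_\gamma)|\le C(t_\gamma-t)$, the lower bound in (E4) survives small changes of the three coefficients. We can therefore fix $\alpha_1\ge4$ such that

$$F^*_{\alpha',d}(t)-F^*_{\alpha',d}(t_\gamma)\ge c(t_\gamma-t),\qquad0\le t\le t_\gamma,\tag{E5}$$

for $d=d_0$, all $\alpha'\ge\alpha_1$ and all $B_3\le1$.

As $B_3\to0$, the minimizers of $F$ over $\alpha\in[2+\gamma,\infty]$ tend to $\infty$, because $B_2<\phi(t_\gamma)$. Fix $B_3>0$ so small that they all exceed $\alpha_1$. By (E3), $F(t)=F(0)-\frac34B_3t+O(t^2)$, so $\alpha=\infty$ is not a minimizer. All the minimizers thus lie in the interior of a bounded interval $J=[\alpha_1,\alpha_2]$. By uniform continuity, (E5) holds with a smaller $c$ for all $\alpha'\in J$ and all $d$ in a neighbourhood $\mathcal N$ of $d_0$ on the torus.

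*Step 4: a single sample size.* Let $f_0$ be smooth and not constant, and let $\delta>0$. Take a smooth function $\chi\not\equiv0$, with $0\le\chi\le\delta$, supported in a subdisc of $D$ of area $\lambda_\chi$. Put

$$g(x)=h^\gamma\chi(x)\sum_j\sqrt{B_j}\cos(m\langle\theta_j,x\rangle).$$

Suppose that $\lambda_\chi$ is small enough, depending on $f_0$. We claim that, for all large $m$ and every $f$ with $\sup|f-f_0-g|\le h$,

$$\hat\alpha\in J\ \text{ for every sample},\qquad\hat\alpha^*\le2+\gamma+\delta\ \text{ whenever }U-U^*\in\mathcal N.\tag{E6}$$

Let $y$ and $y^0$ be the sampled values of $f$ and $f_0$. By Lemma 1 and the uniform continuity of $\chi$, entrywise and uniformly in $\alpha\ge\alpha_0$,

$$R_\alpha y=R_\alpha y^0+r_\alpha+o(h^\gamma),\qquad(r_\alpha)_z=h^\gamma\chi(P_z)\sum_j\sqrt{B_j}\,\mu_j(\alpha)\cos\langle\theta_j,z+U\rangle.$$

None of the vectors $2\theta_j$ and $\theta_i\pm\theta_j$, $i\ne j$, lies in $2\pi\mathbb Z^2$. Hence, whatever the phases of the waves,

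$$\|r_\alpha\|^2=\tau^2\{F(\alpha)+o(1)\},\qquad\tau^2=\tfrac12h^{2\gamma}\textstyle\int\chi^2.$$

Let $F_{\min}$ be the minimum of $F$ on $[2+\gamma,\infty]$. Fix $0<\varepsilon<\min(\gamma,1-\gamma)$ such that $F>F_{\min}$ whenever $|\beta-\gamma|\le\varepsilon$. The admissible values of $\alpha$ fall into three ranges.

- If $\beta\ge\gamma+\varepsilon$, Lemma 1 gives $R_\alpha y^0=o(h^\gamma)$. Thus $\|R_\alpha y\|^2=\tau^2\{F(\alpha)+o(1)\}$ uniformly.
- If $\beta\le\gamma-\varepsilon$, Lemma 3 gives $\|R_\alpha y\|/\tau\to\infty$ uniformly.
- If $|\beta-\gamma|\le\varepsilon$, Lemmas 1 and 3 give $\max_z|(R_\alpha y^0)_z|\le C_0\|R_\alpha y^0\|$, with $C_0$ independent of $\chi$. For large $m$, at most $2\lambda_\chi n$ entries of $r_\alpha$ are non-zero. The squared cosine of the angle between $R_\alpha y^0$ and $r_\alpha$ is then at most $2C_0^2\lambda_\chi$. Therefore $\|R_\alpha y\|^2\ge\tau^2\{(1-2C_0^2\lambda_\chi)F(\alpha)+o(1)\}$, which exceeds $\tau^2(F_{\min}+c)$ if $\lambda_\chi$ is small.

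It follows that $\hat\alpha\in J$ for large $m$.

In particular $\hat\alpha\ge4$, so that $T_{\hat\alpha}f_0-f_0=O(h)$. With $d=U-U^*$, the bootstrap data are

$$y_z^*=f_0(P_z^*)+h^\gamma\chi(P^*_z)\sum_j\sqrt{B_j}\operatorname{Re}\big\{W_j(\hat\alpha,d)\exp(\mathrm i\langle\theta_j,z+U^*\rangle)\big\}+o(h^\gamma).$$

For any fixed $\varepsilon'>0$, the argument used in the first range gives

$$\|R_\alpha y^*\|^2=\tau^2\{F^*_{\hat\alpha,d}(\alpha)+o(1)\}$$

uniformly in $\alpha\ge2+\gamma+\varepsilon'$. Let $d\in\mathcal N$ and take $\varepsilon'$ small relative to $\delta$. By (E5), the criterion is then smaller at $2+\gamma+\varepsilon'$ than at every $\alpha\ge2+\gamma+\delta$. This proves (E6).

*Step 5: construction of the surface.* Start from $\ell$ and apply Step 4 repeatedly. At stage $k$, use $f_0=\ell+g_1+\dots+g_{k-1}$ and $\delta_k=2^{-k}\delta_0$, and obtain $g_k$ and $m_k=1/h_k$. Choose $m_k>m_{k-1}$, with $m_0=1$, so large that also

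$$\sup|g_k|\le2^{-k}h_{k-1},\qquad\sup|\nabla g_k|\le C\delta_kh_k^{\gamma-1}.$$

Since $\sup|g_k|\le C\delta_kh_k^\gamma$, the $\gamma$-Hölder norm of $g_k$ is at most $C\delta_k$, with $C$ independent of $k$. Thus $f=\ell+\sum_kg_k$ is $\gamma$-Hölder, hence $s$-Hölder, and it is positive for small $\delta_0$. Moreover, $\sup|\sum_{j>k}g_j|\le h_k$, so (E6) holds at each $n_k=m_k^2$.

For interior $p\notin D$, integration in the first coordinate gives

$$\mathcal L_{2+\gamma}f(p)=\frac1\gamma\int_0^1\big\{|(0,r)-p|^{-\gamma}-|(1,r)-p|^{-\gamma}\big\}dr+\int_D\frac{f(x)-\ell(x)}{|x-p|^{2+\gamma}}dx.$$

This is a real analytic function on a connected open set. The first term is non-zero when $p_1\ne1/2$, so the sum is not identically zero for small $\delta_0$. It is therefore non-zero almost everywhere. Fix a point $p$ where it is non-zero.

Consider the event that $U-U^*\in\mathcal N$ and no bootstrap location lies within $h/2$ of $p$. The two conditions are independent, so its probability is at least $\lambda(\mathcal N)(1-\pi/4)$. On this event, $\beta^*=\hat\alpha^*-2$ tends uniformly to $\gamma$ along $n_k$, by (E1) and (E6). Applying (A1) to $\ell$, and convergence of Riemann sums to $f-\ell$,

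$$(T^*_{\hat\alpha^*}f-f)(p)=h^{\beta^*}\sigma^*(p)\{\mathcal L_{2+\gamma}f(p)+o(1)\}+O(h),\qquad\sigma^*(p)\ge c.$$

Since $\hat\alpha\ge4$, the function $T_{\hat\alpha}f-f$ is $O(h)$ near $p$ and $O(h^\gamma)$ on $A$. By Lemma 1, the other two terms of (2) are then $O(h+h^{\gamma+\beta^*})$. Hence $E|e^*|\ge h^{\gamma+o(1)}$.

Together with (3) and (E2), this gives $E\{\widehat V^*_M(p)\}=h^{\gamma+o(1)}$. By Proposition 1(i), $E(e^2)$ is of exact order $h^2$ along $n_k$. Part (i) follows.

*Step 6: optimality of the exponent.* Suppose that (ii) fails. Then there are $\eta>0$, $k_0$ and a compact set $S$ of regular points, with $\lambda(S)>0$, on which $\rho_{n_k}\ge n_k^{(1-\gamma)/2+\eta}$ for all $k\ge k_0$. Shrinking $S$ and using Egorov's theorem, we may assume that the constant $K$ of Step 1 and the differentiability of $f$ are uniform on $S$. We may also assume that $\langle\nabla f,a\rangle\ge1$ on $S$ for a fixed vector $a$. Write $e(p)$ for the error at $p$. By (E2) with $b$ close to $\gamma$, along $n_k$,

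$$\sup_{p\in S}E|e(p)|=o(h).\tag{E7}$$

Let $p\in S$, and suppose that $P=p+hu$ is a sampled location, with $0<|u|\le1/4$. Let $p'=p+2hu$ be the reflection of $p$ about $P$. We claim that, uniformly in $\alpha\ge\alpha_0$,

$$|T_\alpha f(p')-T_\alpha f(p)|\le Ch|u|^2.\tag{E8}$$

Put $\Delta_z=f(P+hz)-f(P)$, so that $|\Delta_z|\le2Kh|z|$. With sums over the $z$ for which $P+hz$ is sampled,

$$T_\alpha f(P\pm hu)-f(P)=\sigma_\pm\sum_{z\ne0}\Delta_z|z\mp u|^{-\alpha},\qquad\sigma_\pm^{-1}=\sum_z|z\mp u|^{-\alpha}.$$

For $\alpha\ge4$, both expressions are $O(h|u|^4)$. For $\alpha\le4$, the two sums involving $\Delta_z$ are bounded and differ by $O(h\sum_{z\neq0}|z|^{-\alpha_0})=O(h)$. Also $\sigma_\pm\le|u|^2$. The grid is symmetric about $P$ within a fixed distance, so $\sigma_+^{-1}-\sigma_-^{-1}=O(\sum_{|z|>cm}|z|^{-\alpha_0-1})=O(h)$. This proves (E8).

On the other hand, $f(p')-f(p)=2h\langle\nabla f(p),u\rangle+o(h)$. Let $\Gamma$ be the disc with centre $\delta a$ and radius $\delta/(2K)$, on which $\langle\nabla f(p),u\rangle\ge\delta/2$. For a small fixed $\delta$ and large $m$, (E8) yields

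$$|e(p)|+|e(p')|\ge ch\qquad\text{for }p\in S,\ u\in\Gamma.$$

For a given sample, the reflection $p\mapsto p'$ is injective and preserves area. For a given $p$, the vector $u$ is uniform on the torus. Therefore

$$2\int_SE|e(p)|\,dp\ge ch\int_\Gamma\lambda\{S\cap(S-2hu)\}\,du=ch\{\lambda(\Gamma)\lambda(S)+o(1)\},$$

by continuity of translations in $L^1$. This contradicts (E7). □
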